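# Completeness Theorems for Numerical Fuzz: Eliminating Subtraction and Attaining the Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Numerical Fuzz ($\Lambda_{\mathsf{num}}$) certifies relative error bounds for programs that apply $+,\times,/,\sqrt{\ }$ to positive numbers. We prove two converses to its soundness theorem.

The first determines what the language can express. Let $f$ be a positive function of positive inputs, computed by a loop-free program that may also subtract and branch. Some $\Lambda_{\mathsf{num}}$ program computes $f$ exactly if and only if all derivatives of $\log f$ in logarithmic coordinates are bounded. Equivalently, $f$ extends holomorphically, without zeros, to a complex sector. For programs with algebraic constants, the criterion is decidable.

The second determines the best types. After adding one sound typing rule, every expressible function has a program, with all operations rounded, whose type gives the true sensitivity to each input within $\varepsilon$ and the error bound $(\kappa+2+\varepsilon)u$. Here $\kappa$ is the worst-case condition number and $u$ is the unit roundoff. No such program has an error grade below $(\kappa-1)u$. The error bounds assume no overflow or underflow, and the programs can be very large.

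## 1 Introduction

A sound type system for rounding error never derives a false bound. This is of little help when a program is rejected or receives a poor bound. The fault may lie in how the program was written, or it may be that no equivalent program does better. This paper separates the two cases for Numerical Fuzz.

*Prior work: types for roundoff error.* The language $\Lambda_{\mathsf{num}}$ of Kellison and Hsu [2024] joins the sensitivity types of Fuzz [Reed and Pierce 2010] to a graded monad that accumulates roundoff. Its numeric instance uses the metric $|\log(x/y)|$ of Olver [1978] on positive reals. Subtraction has no finite sensitivity in this metric, so the language omits it. The reach of the language and the quality of its bounds were assessed on benchmarks.

*Completeness: basics and challenges.* Two questions remain. The first is which functions the language can express. Many subtractions can be rewritten away:
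$$x^2-xy+y^2=\frac{x^3+y^3}{x+y},\qquad \sqrt{x+1}-\sqrt x=\frac1{\sqrt{x+1}+\sqrt x}.$$
For polynomials, theorems of Pólya [1928] and Handelman [1985] say when this is possible. For expressions with nested roots, we know of no earlier criterion. The natural guess, that a finite condition number is enough, is false.

The second question is how good a type can be. The typing rules are local. They add the sensitivities of a numerator and a denominator even when these nearly cancel, and they charge for every rounding. One might expect the best type of a complicated function to lie far from the truth.

*Our work: two completeness theorems.* Among positive functions computed by loop-free programs with arithmetic, square roots and comparisons, the expressible ones are exactly those with *finite sensitivity of every order*. For these functions, one extra rule suffices to make the type system nearly optimal. The least derivable sensitivities, taken as infima over equivalent programs, are the true ones. The least error grade is within an additive constant of the condition number, whatever the degree, the number of inputs or the nesting of roots.

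*Outline of paper.* Section 2 gives background and an example. The contributions follow.

- A typing rule for independent computations, and the statements of the main theorems (Section 3).
- The characterization of the expressible functions, with its decision procedure (Section 4).
- The construction of programs with nearly optimal types, and the lower bound (Section 5).
- Applications to bounded input ranges, eigenvalues and Markov chains (Section 6).

Sections 7 and 8 cover related work and open problems.

## 2 A Tour of the Results

### 2.1 Sensitivity and Condition Numbers

Let $\Omega=(0,\infty)^n$. We identify $\Omega$ with $\mathbb R^n$ through $x_i=e^{t_i}$. The *log form* of $f:\Omega\to(0,\infty)$ is $\hat f(t)=\log f(e^{t_1},\dots,e^{t_n})$. For differentiable $f$, the sensitivity to $x_i$ and the worst-case relative condition number are
$$\kappa_i(f)=\sup_t|\partial_i\hat f(t)|,\qquad \kappa(f)=\sup_t\sum_i|\partial_i\hat f(t)|.$$

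A *sector* is a set $\{|\arg x_i|<\theta\text{ for all }i\}$ with $0<\theta<\pi$. In logarithmic coordinates it is the tube $T_\theta=\{t\in\mathbb C^n:|\operatorname{Im}t|_\infty<\theta\}$. We call $f$ *sectorial* if it extends to a holomorphic function without zeros on some sector.

A *positive expression* is built from variables and positive real constants by $+,\times,/,\sqrt{\ }$. We write $\mathcal S$ for the set of functions on $\Omega$ that these expressions denote. A *monomial* is a function $x^\alpha$ with $\alpha\in\mathbb Z[\frac12]^n$, and every monomial lies in $\mathcal S$.

A function is *constructible* if it is computed in exact arithmetic by a loop-free program using real constants, $+,-,\times,/,\sqrt{\ }$ and comparisons. The program must never divide by zero or take the root of a negative number. Constructible functions are semialgebraic.

### 2.2 A Motivating Example

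The sum $x_1+\dots+x_n$ has condition number $1$, but pairwise summation has error bound $\lceil\log_2n\rceil u$. Here is a better positive expression.

Take $N=2^k$ and expand $(x_1+\dots+x_n)^N$ into at most $(N+1)^n$ terms. Each term is computed with error at most $(N+1)u$. Adding the terms in a balanced tree costs a further $\lceil n\log_2(N+1)\rceil u$. Now take $k$ square roots. This divides the error so far by $N$ and adds less than $2u$. As $N$ grows, the bound tends to $3u$, for every $n$.

We will show that passing to a high power works for every function in $\mathcal S$. The difficulty is division. Expanding $P^N$ and $Q^N$ separately gives a bound in terms of $\kappa(P)+\kappa(Q)$, which can be far larger than $\kappa(P/Q)$.

## 3 The Language

### 3.1 Syntax and Semantics

We use $\Lambda_{\mathsf{num}}$ as instantiated in Section 5 of Kellison and Hsu [2024], without the optional numeric tests. It is a higher-order language without recursion. The type $\mathsf{num}$ denotes $(0,\infty)$ with the distance $|\log(x/y)|$. The products $\times$ and $\otimes$ carry the max and sum metrics, and $!_s$ scales a metric by $s$. The primitives are
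$$\mathsf{add}:\mathsf{num}\times\mathsf{num}\multimap\mathsf{num},\qquad \mathsf{mul},\mathsf{div}:\mathsf{num}\otimes\mathsf{num}\multimap\mathsf{num},\qquad \mathsf{sqrt}:\ !_{1/2}\mathsf{num}\multimap\mathsf{num}.$$

The type $M_r\tau$ denotes pairs of an ideal and an approximate value at distance at most $r$. Distances between such pairs are measured on the ideal components. The term $\mathsf{ret}\,v$ has grade $0$, the term $\mathsf{rnd}\,v$ has grade $u>0$, and grades may be increased.

A *program with grades* $(s_1,\dots,s_n;q)$ is a term with
$$x_1:_{s_1}\mathsf{num},\ \dots,\ x_n:_{s_n}\mathsf{num}\ \vdash\ e:M_{qu}\,\mathsf{num}.$$
It *computes* $f$ if it returns $f(x)$ when $\mathsf{rnd}$ is the identity. The soundness theorem of Kellison and Hsu gives two guarantees:

- The function $f$ is $s_i$-sensitive in $x_i$.
- If $\mathsf{rnd}$ is executed by any function $\rho$ that moves each number by at most $u$, the result is within $qu$ of $f(x)$.

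As in their paper, inputs are exact and there is no overflow or underflow.

Write $\mathsf{op}_{\rm fp}(v)$ for $\mathsf{let}\ z=\mathsf{op}(v)\ \mathsf{in}\ \mathsf{rnd}\,z$. A program is *fully rounded* if primitives occur only in this form.

### 3.2 Static Semantics

Write $y\leftarrow e;\,e'$ for $\mathsf{let}\ m=e\ \mathsf{in}\ \textsf{let-bind}(m,y.e')$. For $s>0$, the existing rules give
$$\frac{\Gamma\vdash e:M_r\sigma\qquad \Theta,\,y:_s\sigma\vdash e':M_{r'}\tau}{s\Gamma+\Theta\vdash y\leftarrow e;\,e':M_{sr+r'}\tau}.$$
Let $e\parallel e'$ abbreviate $y\leftarrow e;\ y'\leftarrow e';\ \mathsf{ret}\langle y,y'\rangle$, with $y,y'$ fresh. The rule above adds the grades of $e$ and $e'$, although $\times$ carries the max metric. The system $\Lambda_{\mathsf{num}}^{\parallel}$ has the same terms as $\Lambda_{\mathsf{num}}$ and one more rule:
$$\frac{\Gamma\vdash e:M_r\sigma\qquad\Gamma\vdash e':M_r\tau}{\Gamma\vdash e\parallel e':M_r(\sigma\times\tau)}\quad(\text{Par})$$

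**Lemma 3.1.** *Both soundness guarantees hold for $\Lambda_{\mathsf{num}}^{\parallel}$.*

*Proof.* Interpret (Par) by pairing, followed by $((a,\tilde a),(b,\tilde b))\mapsto((a,b),(\tilde a,\tilde b))$. For the max metric, this is a non-expansive map $M_r\sigma\times M_r\tau\to M_r(\sigma\times\tau)$.

To connect denotations with ideal execution, use the logical relation that is equality at $\mathsf{num}$, inspects the first component at $M_r\tau$, and is standard at the other types. For rounded execution, inspect the second component. The map above preserves both relations. So do $\mathsf{ret}$, $\mathsf{rnd}$ and bind, since bind sends $(a,\tilde a)$ and $g$ to $(\pi_1g(a),\pi_2g(\tilde a))$. Hence the two components of a program's denotation are its two results. ∎

We assign grades to positive expressions as follows.

| $e$ | $s_i(e)$ | $q(e)$ |
|---|---|---|
| $x_j$ | $1$ if $i=j$, otherwise $0$ | $0$ |
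| constant | $0$ | $1$ |
| $a+b$ | $\max(s_i(a),s_i(b))$ | $\max(q(a),q(b))+1$ |
| $ab$ or $a/b$ | $s_i(a)+s_i(b)$ | $q(a)+q(b)+1$ |
| $\sqrt a$ | $s_i(a)/2$ | $q(a)/2+1$ |

**Lemma 3.2.** *Each positive expression $e$ is computed by a fully rounded $\Lambda_{\mathsf{num}}$ program. In $\Lambda_{\mathsf{num}}^{\parallel}$, this program has the grades $(s_1(e),\dots,s_n(e);q(e))$ and all larger ones. Conversely, every program of either system computes a function in $\mathcal S$.*

*Proof.* Translate $x_i$ to $\mathsf{ret}\,x_i$ and a constant $c$ to $\mathsf{rnd}\,c$. Writing a bar for the translation, set
$$\overline{a+b}=p\leftarrow(\bar a\parallel\bar b);\ \mathsf{add}_{\rm fp}(p),\qquad \overline{\sqrt a}=y\leftarrow\bar a;\ \mathsf{sqrt}_{\rm fp}([y]),$$
$$\overline{ab}=y\leftarrow\bar a;\ y'\leftarrow\bar b;\ \mathsf{mul}_{\rm fp}((y,y')),$$
and treat division like multiplication. The typings follow by induction from the two displayed rules. Without (Par), the same terms receive larger finite grades.

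Conversely, run a program with elements of $\mathcal S$ in place of numbers, giving it the coordinate functions as inputs. After erasing grades it is simply typed, so it terminates and returns some $f\in\mathcal S$. No reduction rule inspects a number. Evaluating at $x\in\Omega$ therefore turns this symbolic run into the run on $x$. ∎

### 3.3 Main Theorems

**Theorem A (Definability).** *For a constructible $f:\Omega\to(0,\infty)$, the following are equivalent.*

1. *Some $\Lambda_{\mathsf{num}}$ program computes $f$.*
2. *$f\in\mathcal S$.*
3. *$\hat f$ is smooth, and each of its partial derivatives of positive order is bounded on $\mathbb R^n$.*
4. *$f$ is sectorial.*

*Given a program for $f$ with real algebraic constants, one can decide whether these conditions hold. If they do, one can compute a positive expression for $f$.*

**Theorem B (Optimal types).** *Let $f\in\mathcal S$, and write $\kappa_i=\kappa_i(f)$ and $\kappa=\kappa(f)$.*

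1. *For every $\varepsilon>0$, some fully rounded $\Lambda_{\mathsf{num}}^{\parallel}$ program computes $f$ and has type*
$$x_1:_{\kappa_1+\varepsilon}\mathsf{num},\ \dots,\ x_n:_{\kappa_n+\varepsilon}\mathsf{num}\ \vdash\ e:M_{(\kappa+2+\varepsilon)u}\,\mathsf{num}.$$
*The program does not depend on $u$.*
2. *Every fully rounded $\Lambda_{\mathsf{num}}^{\parallel}$ program that computes $f$ with grades $(s_1,\dots,s_n;q)$ has $s_i\ge\kappa_i$ and $q\ge\kappa-1$.*

Theorem A concerns the original language. We claim the upper bound of Theorem B only in the presence of (Par).

## 4 Definability

Lemma 3.2 shows that conditions (1) and (2) are equivalent. We prove that (2) implies (3), that (4) implies (2), and that (3) implies (4).

### 4.1 Subtraction Without Cancellation

**Lemma 4.1.** *For $g\in\mathcal S$, the function $\hat g$ extends holomorphically to some $T_\theta$, with $|\hat g(t+i\eta)-\hat g(t)|\le C|\eta|_\infty$ for real $t,\eta$. Hence $g$ satisfies (3) and (4). If $g$ is bounded on $\Omega$, it is bounded on $T_\theta$.*

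*Proof.* Use induction on the expression. Products, quotients and roots act linearly on log forms. For a sum, the ratio of its values at $t+i\eta$ and at $t$ is a convex combination of two numbers $1+O(|\eta|_\infty)$. Cauchy's estimates then bound the derivatives. ∎

**Lemma 4.2.** *If $h\in\mathcal S$ and $\sup h<1$, then $1-h\in\mathcal S$.*

We use two classical facts.

- A form that is positive on the standard simplex has nonnegative coefficients after multiplication by a high power of the sum of its variables [Pólya 1928].
- Let $a_1,\dots,a_k$ be exponent vectors. The closure of the image of $x\mapsto(x^{a_j}/\sum_lx^{a_l})_j$ is the subset of the simplex cut out by the homogeneous binomials vanishing on that image [Geiger et al. 2006, Theorem 3.2].

*Proof.* First let $h=P/Q$, where $P=\sum P_jx^{a_j}$ and $Q=\sum Q_jx^{a_j}$ are polynomials with nonnegative coefficients and each $P_j+Q_j>0$. This case is a form of Handelman's theorem. The hypothesis gives $Q-P\ge c\sum x^{a_j}$ for some $c>0$. So $\ell(Z)=\sum(Q_j-P_j)Z_j$ is positive on the closure $X$ of the image above.

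Take finitely many binomials that cut out $X$. Square them, multiply by powers of $\sum Z_j$ to reach a common degree $d\ge1$, and add them to obtain $H$. By compactness, $\ell\cdot(\sum Z_j)^{d-1}+MH$ is positive on the simplex for large $M$. Apply Pólya's theorem and substitute $Z_j=x^{a_j}$, which annihilates $H$. It follows that $Q-P$, times a power of $\sum x^{a_j}$, has nonnegative coefficients. Thus $1-h$ is a ratio of polynomials with nonnegative coefficients.

In general, $h=\Phi(x,r_1,\dots,r_m)$ with $r_j^2=R_j(x,r_1,\dots,r_{j-1})$, where $\Phi$ and the $R_j$ are such ratios. Replace the $r_j$ by free positive variables $y_j$, and put $\chi_j=y_j^2/R_j(x,y_1,\dots,y_{j-1})$. The log forms of $\Phi$ and $R_j$ are Lipschitz. By induction on $j$, each $|\log(y_j/r_j(x))|$ is at most a constant times $\sum_l|\log\chi_l|$. Therefore
$$\log\Phi(x,y)\le\log h(x)+C\sum_j|\log\chi_j|.$$
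Define
$$\Phi'=\Phi\cdot\prod_j\left(\frac{4\chi_j}{(1+\chi_j)^2}\right)^M.$$
The $j$th factor has logarithm $-2M\log\cosh(\frac12\log\chi_j)$, and $\sup_\tau\big(C|\tau|-2M\log\cosh\frac\tau2\big)\to0$ as $M\to\infty$. So for large $M$ we have $\sup\Phi'<1$ over all positive $(x,y)$. Apply the first case to $\Phi'$, and substitute $y=r(x)$, where $\Phi'=h$. ∎

Let $\mathcal A$ be the $\mathbb R$-algebra of differences $g-h$ of bounded elements of $\mathcal S$. Writing $g-h=g(1-h/g)$, we obtain:

**Corollary 4.3.** *If $a\in\mathcal A$ and $\inf a>0$, then $a\in\mathcal S$ and $1/a\in\mathcal A$.*

### 4.2 Local Structure at Infinity

Let $K$ be the field generated by $\mathcal S$ inside the meromorphic functions on $\Omega$. Each element of $K$ extends meromorphically to a sector.

We study $K$ along ultrafilters, and return to $\Omega$ by compactness: *if one set is chosen from each ultrafilter on $\Omega$, then finitely many of the chosen sets cover $\Omega$.*

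Fix an ultrafilter $\xi$. All limits in this subsection are along $\xi$. Let $\mathcal A_\xi$ be the ring of quotients $a/b$ with $a,b\in\mathcal A$ and $\lim b\ne0$. Its elements with nonzero limit are units. It contains every $g\in\mathcal S$ with a finite limit, since $g/(1+g)$ and $1/(1+g)$ lie in $\mathcal A$.

*Charts.* A *chart* is a list of monomials $y_1,\dots,y_k,z_1,\dots,z_{n-k}$ with the following properties:

- Their exponents form a basis of a lattice $2^{-l}\mathbb Z^n$.
- $y_i\to0$ and $z_j\to z_j^0\in(0,\infty)$.
- $y^a$ tends to $0$ or $\infty$ for every nonzero $a\in\mathbb Z^k$.

The *center* of the chart is $(0,z^0)$. The chart *resolves* the monomials $y^az^b$ with $a\in\mathbb N^k$ and $b\in\mathbb Z^{n-k}$. It *refines* another chart if it resolves that chart's coordinates. In that case the old $z$ are Laurent monomials in the new $z$ with a nonsingular exponent matrix, and each old $y_i$ vanishes when all the new $y$ do.

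Any finite set of monomials with finite limits is resolved by some chart. To see this, take a lattice $2^{-l}\mathbb Z^n$ containing their exponents. Divide by the exponents whose monomials have finite nonzero limits. The quotient is a free abelian group, totally ordered by calling $\alpha$ positive when $x^\alpha\to0$. In a finitely generated totally ordered abelian group, any finite set of nonnegative elements lies in the monoid generated by a basis of positive elements [Elliott 1979]. Lift this basis to obtain the $y_i$, and take a basis of the kernel for the $z_j$.

For a chart, let $\mathcal O$ be the ring of convergent complex power series at its center, and let
$$U_\delta=\{t\in\mathbb C^n:\ |y_i|<\delta,\ |\log z_j-\log z_j^0|<\delta\text{ for all }i,j\}.$$
This set is convex, and its real part belongs to $\xi$. We regard a function as an element of $\mathcal O$ if it agrees with such a series on the real part of some $U_\delta$. By the identity theorem, meromorphic identities at these real points persist on the convex set $T_\theta\cap U_\delta$.

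**Lemma 4.4.** *Given finitely many elements of $\mathcal S$, there is a chart such that it and each of its refinements carry a ring $B\subset\mathcal A_\xi\cap\mathcal O$ with these properties.*

1. *$B$ is a regular local ring containing $y,z$, with completion $\mathbb R[[y,z-z^0]]$. It is closed under partial derivatives in $y,z$.*
2. *Each given element is a monomial times a unit of $B$.*
3. *$B$ grows under refinement.*

*Proof.* We build a list $v_1,\dots,v_m\in\mathcal S$. Let $B_0$ be $\mathbb R[y,z]$ localized at the center. Let $B_j$ be $B_{j-1}[v_j]$ localized at the center, where $v_j^2$ will be a unit of $B_{j-1}$. Put $B=B_m$, using the same list in all refinements.

Process the subexpressions of the given elements in order. Variables, constants, products and quotients need no work. For a sum $mv+m'v'$, we may assume that $m'/m$ has a finite limit. Refine the chart to resolve it. Then $v+(m'/m)v'$ is a unit, because $v$ and $v'$ are positive at the center. For a root $\sqrt{mv}=\sqrt m\sqrt v$, append $\sqrt v$ to the list. It lies in $\mathcal S$ and is analytic at the center.

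The ring $B_{j-1}[T]/(T^2-v_j^2)$, localized where $T=\lim v_j$, is étale over $B_{j-1}$ with the same residue field. It therefore has the same completion, into which it embeds, and so it equals $B_j$. Closure under derivatives follows from $\partial v_j=\partial(v_j^2)/2v_j$. All generators lie in $\mathcal A_\xi$. ∎

By a suitable choice of elements and a further refinement, $B$ can be made to contain any given element of $\mathcal A$, and its fraction field any given element of $K$.

The ring $B$ is a unique factorization domain, since it is regular. Also $\mathcal O$ is faithfully flat over $B$, since $\mathbb C[[y,z-z^0]]$ is faithfully flat over both [Matsumura 1986]. Hence divisibility in $\mathcal O$ between elements of $B$ implies divisibility in $B$, and coprime elements of $B$ remain coprime in $\mathcal O$.

**Lemma 4.5.** *Let $0\ne\pi\in B$. Either $\pi$ becomes a monomial times a unit in some refinement, or $\pi$ has a zero in $T_\theta\cap U_\delta$ for all small $\theta,\delta>0$.*

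*Proof.* Write $\pi=\sum_ag_a(z)y^a$. The set of $a$ with $g_a\not\equiv0$ has finitely many componentwise minimal elements $a_1,\dots,a_r$. Number them so that $y^{a_j-a_1}\to0$ for $j>1$. Grouping terms gives $\pi=\sum_jy^{a_j}G_j$, with $G_j\in\mathcal O$ and $G_1(0,z)=g_{a_1}(z)$.

Pass to a refinement $(y',z')$ that resolves every $y^{a_j-a_1}$, and let $B'$ be its ring. Then $\pi=y^{a_1}G$, where $G$ is analytic at the new center and $G(0,z')=g_{a_1}(z)\not\equiv0$. By faithful flatness, $G\in B'$. If $G$ is nonzero at the center, it is a unit.

Otherwise, choose a complex line through the central value of $z'$ on which $G(0,\cdot)$ is not identically zero. By Hurwitz's theorem, for small positive real $y'$, the function $G(y',\cdot)$ has a zero on this line. This zero approaches the central value as $y'\to0$. The corresponding points $t$ eventually lie in $T_\theta\cap U_\delta$. ∎

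**Lemma 4.6.** *Let $0\ne r\in K$.*

1. *If $r$ is holomorphic without zeros on a sector, then $r=mv$, where $m$ is a monomial and $v$ is a unit of the ring $B$ of some chart.*
2. *If $r$ is the square of a meromorphic function on a sector, then $r=c^2v$, where $c\in K$ and $v$ is such a unit.*

*Proof.* Choose $B$ with $r$ in its fraction field. Factor $r$ as a unit times $\prod\pi_i^{e_i}$, with non-associate primes $\pi_i$ and nonzero integers $e_i$.

Suppose $\pi_1$ satisfies the second alternative of Lemma 4.5. Some partial derivative $\partial\pi_1$ vanishes to lower order at the center, so it is not divisible by $\pi_1$. Thus $h=\partial\pi_1\cdot\prod_{i\ne1}\pi_i$ is coprime to $\pi_1$ in $B$, and hence in $\mathcal O$. Coprime germs remain coprime at all nearby points [Griffiths and Harris 1978, Chapter 0].

Consequently, $\pi_1$ has a zero in the open set $T_\theta\cap U_\delta$ at which $h\ne0$. Near this zero, $\pi_1$ is a coordinate function, and $r$ is $\pi_1^{e_1}$ times a nonvanishing holomorphic function. This is impossible in case (1), and it forces $e_1$ to be even in case (2).

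The remaining primes become monomials times units in a common refinement. Every monomial is a square in $K$, so both claims follow. ∎

### 4.3 From Sectors to Programs

**Proposition 4.7.** *Every positive sectorial $f\in K$ lies in $\mathcal S$.*

*Proof.* By Lemma 4.6, each ultrafilter contains a set $U$, the real part of some $U_\delta$, with two properties. On $U$, the ratio $f/m_U$ lies between positive constants for a monomial $m_U$, and $\nabla\hat f$ is bounded. Finitely many such sets cover $\Omega$, so $\hat f$ is Lipschitz. It follows that
$$|\log(m_U/f)(t)|\le C+C\operatorname{dist}(t,U).$$
In the chart belonging to $U$, put $\lambda_U=\prod_i(1+y_i)^{-1}\prod_j(z_j+1/z_j)^{-1}$. This function is bounded below on $U$, and $\log\lambda_U(t)\le C-c\operatorname{dist}(t,U)$ for some $c>0$. For large $M$, the function $s=\sum_U\lambda_U^Mm_U\in\mathcal S$ is therefore within constant factors of $f$ on all of $\Omega$.

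Apply Lemma 4.6 to $g=f/s$. For each $\xi$, the resulting monomial has a finite limit, so $g\in\mathcal A_\xi$. Write $g=a_\xi/b_\xi$, with $a_\xi,b_\xi\in\mathcal A$ and $\lim_\xi b_\xi\ne0$. By compactness, a finite sum $b=\sum b_\xi^2$ has positive infimum. So does $bg=\sum a_\xi b_\xi\in\mathcal A$. By Corollary 4.3, both lie in $\mathcal S$, and hence so does $f=s\cdot(bg)/b$. ∎

**Proposition 4.8.** *If $w$ is meromorphic on a sector, real on $\Omega$, and $w^2\in K$, then $w\in K$.*

*Proof.* Assume $w\ne0$, and fix $\xi$. Lemma 4.6 gives $w^2=c^2a/b$, where $c\in K$ and $a,b\in\mathcal A$ have nonzero limits. Put $\varphi_\xi=bw/c$. Then $\varphi_\xi^2=ab$, so $\varphi_\xi$ is bounded and holomorphic on some sector.

Choose a chart in which $ab$ is analytic. Then $|\varphi_\xi|\ge\gamma_\xi>0$ on the real part $U$ of some $U_\delta$. Since $U$ is connected, we may change the sign of $c$ so that $\varphi_\xi\ge\gamma_\xi$ on $U$. The function
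$$D=\sum_i\Big(\frac{y_i}{1+y_i}\Big)^2+\sum_j\Big(\frac{z_j}{1+z_j}-\frac{z_j^0}{1+z_j^0}\Big)^2\in\mathcal A$$
tends to $0$ along $\xi$, and is at least some $D_0>0$ outside $U$. Hence $\beta_\xi=2/(1+3D/D_0)\in\mathcal A$ is positive, is at most $\frac12$ outside $U$, and is at least $1$ on a set in $\xi$.

Choose finitely many $\xi$ such that the sets $\{\beta_\xi\ge1\}$ cover $\Omega$. For large $M$, on all of $\Omega$,
$$\varphi:=\sum_\xi\beta_\xi^M\varphi_\xi\ \ge\ \min_\xi\gamma_\xi-2^{-M}\sum_\xi\sup_\Omega|\varphi_\xi|\ >0.$$
The function $\varphi$ is bounded and holomorphic on a sector. By Cauchy's estimates, it has no zeros on a thinner one. Since $\varphi/w\in K$, we have $\varphi^2\in K$. Proposition 4.7 gives $\varphi^2\in\mathcal S$. Thus $\varphi\in\mathcal S$, and $w\in K$. ∎

*Proof that (4) implies (2).* Follow the program for $f$ on an open ball. Before each test, division or root, shrink the ball so that the quantity concerned is identically zero or has a fixed nonzero sign. On the final ball, $f$ lies in a tower of quadratic extensions of $\mathbb R(x)$.

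Since $f$ is analytic, its minimal polynomial on that ball is also its minimal polynomial on $\Omega$. Its splitting field over $\mathbb R(x)$, and therefore over $K$, has a $2$-group as Galois group.

A proper subgroup of a finite $2$-group lies in a subgroup of index two. So if $f\notin K$, then $K(f)$ contains some $w\notin K$ with $w^2\in K$. Every element of $K(f)$ is meromorphic on a sector and real on $\Omega$, which contradicts Proposition 4.8. Thus $f\in K$, and Proposition 4.7 applies. ∎

### 4.4 From Derivative Bounds to Sectors

We use these standard facts [Bochnak et al. 1998]. Smooth semialgebraic functions are analytic. Semialgebraic families of nonempty sets admit semialgebraic selections. A semialgebraic function of $\tau>0$ is analytic for small $\tau$, and is given there by an algebraic Puiseux series. Formal power series that are algebraic over the rational functions converge.

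*Proof that (3) implies (4).* The function $f$ is analytic and satisfies $P(x,f(x))=0$ for a nonzero polynomial $P$. Put $f_x(\zeta)=f(x(1+\zeta))/f(x)$, with componentwise multiplication. For $0<\tau<1$, call $(x,\tau)$ *good* if $f_x$ extends holomorphically to $|\zeta|_\infty<\tau$ with $|f_x-1|<\frac12$.

It suffices to find one $\tau$ that is good for all $x$. Indeed, the extensions then cover polydiscs of a fixed radius about all real points $t$. They agree on overlaps, which are convex and contain real points, and so they glue to a function without zeros on a tube.

*The good pairs form a semialgebraic set.* Take a cylindrical decomposition of $(x,\tau,\zeta,W)$-space adapted to
$$\{|\zeta|_\infty<\tau,\ \ P(x(1+\zeta),f(x)W)=0\},$$
treating each complex coordinate as two real ones. Fix $(x,\tau)$. Over each open $\zeta$-cell, this set consists of finitely many disjoint continuous graphs. A holomorphic extension of $f_x$ must coincide with one of them on that cell.

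Its whole graph is therefore the closure, over the polydisc, of a union of fibers of cells. There are finitely many sets of cells. For each, it is a first-order condition on $(x,\tau)$ that this closure is the graph of an extension of the required kind.

*Some $\tau$ is good for all $x$.* Otherwise there is a semialgebraic curve $x(\tau)$, analytic on some $(0,\tau_0)$, with $(x(\tau),\tau)$ never good. The Taylor coefficients $c_\alpha(\tau)$ of $f_{x(\tau)}$ are semialgebraic and analytic on $(0,\tau_0)$. By (3), each is bounded, so its Puiseux series has no negative exponents.

The formal series $G=\sum c_\alpha\zeta^\alpha$ is a root of the nonzero polynomial $P(x(\tau)(1+\zeta),f(x(\tau))W)$. The coefficients of this polynomial lie in $\mathbb C((\tau^{1/N}))[\zeta]$ for some $N$. Automorphisms of the Puiseux field over $\mathbb C((\tau^{1/N}))$ permute its finitely many roots. Hence all the $c_\alpha$ lie in a single finite extension $\mathbb C((\sigma))$, where $\tau=\sigma^{N'}$.

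Thus $G\in\mathbb C[[\sigma,\zeta]]$. It is algebraic over $\mathbb C(\sigma,\zeta)$, so it converges. Since $G(\sigma,0)=1$, we have $|G-1|<\frac12$ on a fixed polydisc about the origin.

The coefficient of $\zeta^\alpha$ in $G$ agrees with $c_\alpha(\sigma^{N'})$ for small $\sigma>0$. By analyticity, it does so on an interval independent of $\alpha$. On this interval $G(\sigma,\cdot)$ extends $f_{x(\tau)}$. So $(x(\tau),\tau)$ is good for small $\tau$, a contradiction. ∎

### 4.5 The Decision Procedure

Run two searches in parallel. The first enumerates positive expressions with unknown constants, and asks whether some positive values of the constants make the expression equal to $f$. The second asks, for $k=1,2,\dots$, whether $\hat f$ fails to be $C^k$ with bounded derivatives of orders $1,\dots,k$.

Each question is first-order over the reals, because $\partial_i\hat f=x_i(\partial f/\partial x_i)/f$ and $\partial_i=x_i\,\partial/\partial x_i$. By Tarski's theorem, each is decidable, and algebraic witnesses can be computed. Since (2) and (3) are equivalent, exactly one search succeeds. This completes the proof of Theorem A. ∎

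## 5 Optimal Types

### 5.1 Gauges

The following definition records how grades behave on high powers of a function. Fix a norm $\nu$ on $\mathbb R^n$.

**Definition 5.1.** A *gauge* is a map $\|\cdot\|:\mathcal S\to[0,\infty)$ such that
$$\|gh\|\le\|g\|+\|h\|,\qquad \|g^a\|=|a|\,\|g\|,\qquad \|g+h\|\le\max(\|g\|,\|h\|),\qquad \|cx^\alpha\|\le\nu(\alpha),$$
for all dyadic $a,\alpha$ and all constants $c>0$.

The Lipschitz constant $L(g)=\sup_t\nu(\nabla\hat g(t))$ is a gauge, because the log gradient of a sum is a convex combination of those of its summands. We show that it is the largest one.

**Theorem 5.2.** *Every gauge satisfies $\|g\|\le L(g)$ for all $g\in\mathcal S$.*

### 5.2 Small Perturbations Have Small Gauge

For $a\in\mathcal A$ with $\sup|a|<1$, put $Z(a)=(1+a)/(1-a)$. This lies in $\mathcal S$ by Corollary 4.3.

**Lemma 5.3.** *Let $a_1,\dots,a_m\in\mathcal A$ have $\sup|a_j|<1$, and put $C=\max_j\|Z(a_j)\|$. Let $P$ be a real polynomial, of any degree, whose coefficients have absolute values summing to at most $\delta$, where $0<\delta\le\frac12$. Then $\|1+P(a_1,\dots,a_m)\|\le4C\delta$.*

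*Proof.* We have
$$Z(ab)=\frac1{1/Z(a)+1/Z(b)}+\frac1{Z(a)+Z(b)},\qquad 1\pm a=\frac2{1+Z(a)^{\mp1}}.$$
Hence $\|1\pm b\|\le C$ for every nonempty product $b$ of the $a_j$, however long.

Suppose the absolute coefficient sum of a polynomial $R$ is less than $1$. Then $1+R(a)$ is a positive constant plus a nonnegative combination of terms $1\pm b$, so $\|1+R(a)\|\le C$.

Apply this to $R=(1+P)^M-1$ with $M=\lfloor1/(2\delta)\rfloor\ge1/(4\delta)$. Its absolute coefficient sum is at most $e^{1/2}-1<1$. Therefore $M\|1+P(a)\|\le C$. ∎

**Lemma 5.4.** *If $h\in\mathcal S$ and $\sup h\le\eta$, then $\|1+h\|\le12\eta\|h\|$.*

*Proof.* We may assume $12\eta<1$. Split the binomial expansion of $(1+h)^N$ as $E+E'$, where $E$ contains the powers $h^j$ with $j\le12\eta N$. Then $\|E\|\le12\eta N\|h\|$.

Put $a=h/(2\eta)$ and $b=1/(2E)$. Both lie in $\mathcal A$ and are at most $\frac12$. Since $Z(b)=(2E+1)/(2E-1)$ is a ratio of polynomials in $h$ with positive coefficients and degree at most $N$, we have $\|Z(b)\|\le2N\|h\|$. Now
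$$\frac{E'}E=2b\sum_{j>12\eta N}\binom Nj(2\eta)^ja^j.$$
Here $\binom Nj(2\eta)^j\le(2e\eta N/j)^j\le2^{-j}$, so the coefficient sum is at most $4\cdot2^{-12\eta N}$. Lemma 5.3 gives $\|1+E'/E\|\to0$ as $N\to\infty$. Finally,
$$N\|1+h\|\le\|E\|+\|1+E'/E\|\le12\eta N\|h\|+o(1).\qquad∎$$

### 5.3 Quotients

Call $g$ *rational* if $g=P/Q$, where $P$ and $Q$ are finite sums of positive multiples of monomials. Dyadic exponents are allowed.

**Lemma 5.5.** *Theorem 5.2 holds for rational $g$.*

The idea is to divide each term of $P^N$ only by those terms of $Q^N$ whose exponents are close to its own. The Lipschitz bound ensures that this barely changes the quotient.

*Proof.* Write $L=L(g)$, fix $\varepsilon>0$, and let $|\cdot|$ be the norm dual to $\nu$. Then $\hat g$ is $L$-Lipschitz for $|\cdot|$. Expand
$$P^N=\sum_\alpha P_\alpha,\qquad Q^N=\sum_\beta Q_\beta,$$
where $P_\alpha$ and $Q_\beta$ are positive multiples of $x^{N\alpha}$ and $x^{N\beta}$. The number of terms is polynomial in $N$.

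At any point $t$, the weights $\mu_\alpha=P_\alpha/P^N$ form the distribution of an average of $N$ independent random exponents of $P$, with mean $\nabla\hat P(t)$. Call $\alpha$ *typical at $t$* if $\nu(\alpha-\nabla\hat P(t))\le\varepsilon$. Define typical $\beta$ in the same way, using $Q$.

By Hoeffding's inequality, the atypical terms make up at most a fraction $\eta=2ne^{-cN}$ of $P^N$, and likewise of $Q^N$. The constant $c>0$ is independent of $t$ and $N$. Take $N$ so large that $\eta\le\frac12$.

Let $D_\alpha$ be the sum of the $Q_\beta$ with $\nu(\alpha-\beta)\le L+3\varepsilon$, and let $D'_\alpha$ be the sum of the others. We claim that $D_\alpha\ne0$ and that, everywhere on $\Omega$,
$$\frac{P_\alpha}{D_\alpha}\le2g^N\mu_\alpha^\lambda,\tag{$*$}$$
with $\lambda\in(0,1]$ independent of $N$ and $\alpha$.

To prove this, fix $t$ and consider
$$\Psi(t')=\frac1N\log\frac{P_\alpha}{Q^N}(t')-(L+2\varepsilon)|t'-t|.$$
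Since $P_\alpha/Q^N=\mu_\alpha g^N\le g^N$, we have $\Psi(t')\le\hat g(t)-2\varepsilon|t'-t|$. So $\Psi$ attains its maximum at some $t^*$. Put $d=|t^*-t|$. The first-order condition says that $\gamma=\alpha-\nabla\hat Q(t^*)$ satisfies
$$\nu(\gamma)\le L+2\varepsilon,\qquad \gamma\cdot(t^*-t)=(L+2\varepsilon)d.$$
If $\beta$ is typical at $t^*$, it follows that $Q_\beta$ occurs in $D_\alpha$ and that $(\alpha-\beta)\cdot(t^*-t)\ge(L+\varepsilon)d$. For these $\beta$,
$$\frac{Q_\beta}{P_\alpha}(t)\ge e^{N(L+\varepsilon)d}\,\frac{Q_\beta}{P_\alpha}(t^*).$$
They account for at least half of $Q^N(t^*)$. Summing over them gives
$$\frac{P_\alpha}{D_\alpha}(t)\le2e^{-N(L+\varepsilon)d}\mu_\alpha(t^*)g(t^*)^N\le2e^{-N\varepsilon d}\mu_\alpha(t^*)g(t)^N.$$

Let $\Delta\ge\varepsilon$ bound the $\nu$-diameter of the set of exponents of $P$, and put $\lambda=\varepsilon/\Delta$. The function $\log\mu_\alpha$ is nonpositive and $N\Delta$-Lipschitz. Hence $\mu_\alpha(t^*)\le\mu_\alpha(t^*)^\lambda\le e^{N\varepsilon d}\mu_\alpha(t)^\lambda$, which proves $(*)$.

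Now define $g_N=\sum_\alpha P_\alpha/D_\alpha$. Each $D_\alpha/P_\alpha$ is a sum of positive multiples of monomials $x^{N(\beta-\alpha)}$ with $\nu(\beta-\alpha)\le L+3\varepsilon$. Therefore $\|g_N\|\le(L+3\varepsilon)N$. We also have the exact identity
$$g_N=g^N(1+h_N),\qquad h_N=\sum_\alpha\mu_\alpha\frac{D'_\alpha}{D_\alpha}.$$
Either $h_N=0$, or $h_N\in\mathcal S$ and the gauge axioms give $\|h_N\|=O(N)$.

We bound $h_N(t)$. If $\alpha$ is typical at $t$, then every $\beta$ typical at $t$ occurs in $D_\alpha$, because $\nu(\nabla\hat P-\nabla\hat Q)\le L$. Thus $D'_\alpha/D_\alpha\le2\eta$, and these $\alpha$ contribute at most $2\eta$ in total. If $\alpha$ is atypical, its term is at most $P_\alpha/(D_\alpha g^N)$, which is at most $2\eta^\lambda$ by $(*)$. There are polynomially many terms, so $\sup h_N\to0$.

Lemma 5.4 now gives $\|1+h_N\|=o(N)$. Hence $N\|g\|\le(L+3\varepsilon)N+o(N)$. Let $N\to\infty$, and then $\varepsilon\to0$. ∎

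### 5.4 Square Roots

*Proof of Theorem 5.2.* Every element of $\mathcal S$ is within constant factors of a rational one. This follows by induction, since $\sqrt{\sum c_\alpha x^\alpha}$ is within constant factors of $\sum\sqrt{c_\alpha}\,x^{\alpha/2}$.

Write $g$ using $+,\times,/$, monomials, constants and roots $r_1,\dots,r_m$, where each $r_j^2$ is written in the same way using only earlier roots. We use induction on $m$. The case $m=0$ is Lemma 5.5.

Let $r=r_m$, and choose a rational $b$ within constant factors of $r$. Then $\omega=(b-r)/(b+r)$ lies in $\mathcal A$ and has $\sup|\omega|<1$. For $j\ge1$, define
$$r^{(j)}=r\,\frac{1+\omega^j}{1-\omega^j}=\frac{\sum_{i\text{ even}}\binom jib^{j-i}r^i}{\sum_{i\text{ odd}}\binom jib^{j-i}r^{i-1}}.$$
The last expression involves only $b$ and $r^2$, so it does not need the root $r_m$.

Write $g=P(r)/Q(r)$, where the nonzero coefficients of the polynomials $P,Q$ lie in $\mathcal S$ and use only earlier roots. Put $g_j=P(r^{(j)})/Q(r^{(j)})$. By induction, $\|g_j\|\le L(g_j)$.

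Let $d=\deg P$, and let $\lambda_i\in\mathcal A$ be the degree-$i$ term of $P(r)$ divided by $P(r)$. Since $\sum\lambda_i=1$,
$$\frac{P(r^{(j)})}{P(r)}=\sum_{i=0}^d\lambda_i\Big(\frac{1+\omega^j}{1-\omega^j}\Big)^i=(1-\omega^j)^{-d}\Big(1+\sum_{l=1}^da_l\,\omega^{jl}\Big),$$
where the $a_l\in\mathcal A$ do not depend on $j$.

Choose $\gamma$ with $\sup|\omega|<\gamma<1$. Apply Lemma 5.3 to $\omega/\gamma$ and to fixed rescalings of the $a_l$. Both factors on the right have gauge $O(\gamma^j)$, and the same holds for $Q$. So $\|g_j/g\|\to0$. This holds for every gauge, including $L$. Therefore
$$\|g\|\le\|g_j\|+o(1)\le L(g_j)+o(1)\le L(g)+o(1).\qquad∎$$

### 5.5 Establishing Optimality

*Proof of Theorem B(1).* Define a norm on exponents and a cost on expressions by
$$\nu(\alpha)=\max\Big(\frac{|\alpha|_1}{\kappa+\varepsilon},\ \max_i\frac{|\alpha_i|}{\kappa_i+\varepsilon}\Big),\qquad w(e)=\max\Big(\frac{q(e)+1}{\kappa+\varepsilon},\ \max_i\frac{s_i(e)}{\kappa_i+\varepsilon}\Big).$$
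Then $L(f)<1$. Let $W(g)$ be the infimum of $w(e)$ over positive expressions $e$ for $g$. The table in Section 3.2 gives
$$W(gh),\ W(g/h)\le W(g)+W(h),\qquad W(g+h)\le\max(W(g),W(h))+C,$$
and $W(cx^\alpha)\le\nu(\alpha)+C$ for integer $\alpha$. Here $C$ depends only on $\kappa+\varepsilon$.

By subadditivity, the limit $\|g\|=\lim_NW(g^N)/N$ exists. We check that it is a gauge. The first, second and fourth axioms follow from the inequalities above.

For the third, take $M>\max(\|g\|,\|h\|)$. Then $W(g^j)$ and $W(h^j)$ are at most $Mj+O(1)$. Each term of the binomial expansion of $(g+h)^N$ thus has cost at most $MN+O(1)$. A balanced sum adds $O(\log N)$, so $\|g+h\|\le M$.

Theorem 5.2 gives $\|f\|<1$. For a large $N=2^k$, the function $f^N$ therefore has a positive expression $e$ with $w(e)\le N$. Apply $k$ square roots to $e$. The result denotes $f$ and has grades
$$s_i=\frac{s_i(e)}N\le\kappa_i+\varepsilon,\qquad q=\frac{q(e)}N+\sum_{j=0}^{k-1}2^{-j}<\kappa+\varepsilon+2.$$
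Lemma 3.2 supplies the program. ∎

*Proof of Theorem B(2).* The bound $s_i\ge\kappa_i$ is the first soundness guarantee. For the second bound, note that multiplying all monadic grades by a positive constant preserves derivations. So the program has the same grade $q$ for every $u>0$.

Its symbolic run involves finitely many functions in $\mathcal S$. Choose $t_0$ at which distinct ones take distinct values. Such points are dense, by analyticity. For small $u$, the closed intervals of radius $2u$ about these values are disjoint. Define $\rho$ to move each number in such an interval a distance $u$ toward its center, stopping at the center, and to fix all other numbers.

Run the program with this $\rho$ on any input $t$ with $|t-t_0|_\infty\le u$. Inputs and constants are within $u$ of their ideal values at $t_0$. If the arguments of a primitive have this property, its result is within $2u$ of its ideal value at $t_0$. The rounding that immediately follows restores the bound $u$, and further roundings preserve it.

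The output is thus within $u$ of $f$ at $t_0$. By soundness, it is also within $qu$ of $f$ at $t$. Hence $|\hat f(t)-\hat f(t_0)|\le(q+1)u$. Letting $u\to0$ gives $|\nabla\hat f(t_0)|_1\le q+1$, and density gives $\kappa\le q+1$. ∎

The lower bound is attained by $x_1\cdots x_n$, which has $\kappa=n$ and $q=n-1$.

## 6 Case Studies

*Example: bounded input ranges.* Kellison and Hsu leave input ranges to future work. On a box, Theorem A removes all internal subtractions from any function that is analytic and positive up to the boundary.

**Corollary 6.1.** *Let $f$ be constructible on $\prod[a_i,b_i]$, where $a_i<b_i$ are reals of either sign. Suppose that $f$ is positive and extends analytically to a neighborhood of this closed box. Then, on the open box, $f$ is a positive expression in the quantities $x_i-a_i$ and $b_i-x_i$.*

*Proof.* Substitute $x_i=(a_i+b_iy_i)/(1+y_i)$. A sufficiently thin sector in $y$ maps into any given complex neighborhood of the box. So $f$ is sectorial in $y$, and Theorem A applies. Finally, $y_i=(x_i-a_i)/(b_i-x_i)$. ∎

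*Example: a well-conditioned function with no program.* The larger eigenvalue of $\left(\begin{smallmatrix}a&b\\b&c\end{smallmatrix}\right)$ is
$$\lambda=\tfrac12\Big(a+c+\sqrt{(a-c)^2+4b^2}\Big).$$
On positive inputs it is analytic, increasing and homogeneous of degree one, so $\kappa(\lambda)=1$. At $a=c=1$, however, $\partial_a^2\lambda=1/(4b)$. A second derivative of $\hat\lambda$ is therefore unbounded, and no $\Lambda_{\mathsf{num}}$ program computes $\lambda$.

No fixed number of derivatives would suffice in Theorem A. The log form of $(a+b+c)^{2k+1}+((a-c)^2+b^2)^{k+1/2}$ has bounded derivatives through order $2k+1$. At $a=c=1$, its derivative of order $2k+2$ in $\log a$ grows like $1/b$ as $b\to0$.

*Example: Markov chains.* Consider an $m$-state chain with positive off-diagonal transition rates. By the Markov chain tree theorem, each stationary probability is a ratio of forms of degree $m-1$ in these rates, with nonnegative coefficients. Thus $\kappa\le2(m-1)$, and Theorem B gives a subtraction-free program with certified error $(2m+\varepsilon)u$. The standard bound for the subtraction-free Grassmann–Taksar–Heyman algorithm is $O(m^3)u$ [O'Cinneide 1993], although that algorithm is far cheaper.

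## 7 Related Work

*Type systems for numerical error.* The language, its model and its soundness theorem are due to Kellison and Hsu [2024]; see also Kellison [2025]. Azevedo de Amorim et al. [2014] study completeness of type checking relative to typing rules. Our theorems instead compare the rules with the semantics, up to equivalence of programs.

We claim no novelty for (Par). It is the monadic form of the additive pairing rule of Fuzz. We also recall a similar factoring primitive being proposed for Numerical Fuzz, though we cannot give a reference.

*Subtraction-free computation.* For polynomials, the equivalence of (2) and (4) in Theorem A is essentially the criterion of Handelman [1985], building on Pólya [1928]. Sturmfels and Telek [2025] give related certificates for Feynman integrands. Lemma 4.5 is close in spirit to the description of coamoebas by Nisse and Sottile [2013]. The new content of Theorem A is its treatment of nested radicals and branches, its real-variable criterion, and decidability in this generality.

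Fomin et al. [2016] show that eliminating subtraction from rational expressions can increase circuit size exponentially. Herbie [Panchekha et al. 2015] searches heuristically for accurate rewritings.

*Accurate algorithms.* Demmel et al. [2005] ask which polynomials can be evaluated accurately when subtraction and branching are allowed. Beltrán et al. [2021] give conditions under which forward stability survives composition. Theorem B concerns branch-free, subtraction-free programs, and its bounds are certified by typing with an additive loss independent of the function.

*Methods.* Regularizing a cost over high powers follows Strassen [1988]. Logarithmic derivatives also appear in the comparison theorems for semirings of Fritz [2023], which concern order relations rather than costs. The identity for $Z(ab)$ is the addition law for $\coth$, and related transformations underlie the network synthesis of Bott and Duffin [1949]. The $r^{(j)}$ are the classical rational approximants to a square root. Anil et al. [2019] prove an approximate, piecewise linear counterpart of our sensitivity result for norm-constrained neural networks.

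## 8 Conclusion and Future Directions

Among constructible positive functions, Numerical Fuzz expresses exactly those with finite sensitivity of every order. With the rule (Par), the infimum of the error grades of fully rounded programs for such a function lies between $\kappa-1$ and $\kappa+2$.

These results describe the limits of the type system, and they do not yield a practical compiler. We prove no bound on program size or on the running time of the decision procedure. The programs of Theorem B form high powers, so they rely heavily on the absence of overflow and underflow. It remains to determine the best grades when program size or exponent range is limited, and to close the gap between $\kappa-1$ and $\kappa+2$.
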